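\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}

\title{\Large\bf Instrument Strength Versus Sample Size:\\ A Short Proof by Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a matched study, an instrumental variable (IV) can often be made stronger by discarding subjects. Heng, Zhang, Han, Lorch and Small quantified this exchange for the sign test and the Wilcoxon signed rank test. When the compliance classes have equal mean outcomes, the number of pairs required is asymptotically proportional to the inverse square of the compliance rate; a longer formula covers unequal means. Their proof evaluates 64 integrals and then invokes Pitman efficiency theory. We prove both results from one observation: under any alternative, the data are a symmetric sample in which the pairs with an encouraged complier have been shifted. The required sample size is therefore determined by the probability that this shift changes a sign, which is the probability of a short interval. The proof uses asymptotic normality only under the null and needs no derivative of the error density. We also give a short proof of the same authors' exclusion principle for continuous doses.
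\end{abstract}

\section{Introduction}

\subsection{Instrument strength and sample size in matched studies}
An IV encourages subjects to take a treatment, and its strength is the fraction $\iota_C$ of compliers, who take the treatment exactly when encouraged \citep{air}. \citet{baiocchi} showed how matching can raise $\iota_C$ at the price of fewer pairs. To decide whether the price is worth paying, one needs to know how many pairs each design requires for a given power.

\citet{heng} answered this question for local alternatives. Their Theorem~1 says that, when compliance is unrelated to the outcome under control, the required sample sizes of two valid IVs have limiting ratio $\iota_{C,2}^2/\iota_{C,1}^2$. Their Theorem~5 is the general form, which allows the mean outcome to differ between compliance classes. We prove both. All comparisons and theorem numbers refer to the arXiv text rather than the later journal version \citep{heng23}.

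\subsection{Earlier work and the existing proof}
The tests are those used by \citet{small}. The compliance model comes from \citet{ertefaie}, who studied the same trade-off through Bahadur efficiency. \citet{heng} write the distribution of a pair difference as a mixture of eight components. For the Wilcoxon test they differentiate the resulting $8\times8$ integrals, rewrite them with an integration-by-parts lemma, and add them, at which point many terms cancel. The passage from this derivative to sample sizes is quoted from a textbook. That passage ordinarily rests on a central limit theorem for a $U$-statistic under local alternatives; \citet{rosenblatt} carry it out for a Gaussian mixture.

The closest later result known to us is that of \citet{mao}. It derives the Pitman efficiency of the unpaired Wilcoxon--Mann--Whitney test under noncompliance, and finds that the test does well when compliers lie where the outcome density is high. Formulas (\ref{eq:psi1}) and (\ref{eq:psi2}) below have the same interpretation.

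\subsection{Every alternative is a null with the compliers shifted}
Always-takers are treated in either arm, so their treatment effect can be absorbed into their class mean. Once this is done, each observation is an exactly symmetric variable plus a nonnegative shift, present only if the encouraged subject is a complier. Each test statistic is then a variable with the exact null distribution plus a count of sign changes. There is nothing to cancel, and Chebyshev's inequality controls the count.

Several ideas here are borrowed. That encouragement changes only the compliers' outcomes is the basis of \citet{air}. Controlling the increment of a rank statistic through its variance is a standard way to prove asymptotic linearity \citep[Chapter~1]{hm}. The step from limiting power to minimal sample size follows the usual Pitman argument \citep[Chapter~14]{vdv}, which we write out. Our contribution is the decomposition (\ref{eq:key}), whose symmetric part moves with the alternative, and the proof that it yields.

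\section{Review: rank tests with a binary IV in matched pairs}

\subsection{The compliance model}
There are $I$ independent pairs, each with one encouraged subject and one control. Let $K_i$ and $L_i$ be the compliance classes of the encouraged subject and the control in pair $i$. They are independent, and each equals $C$ (complier), $A$ (always-taker) or $N$ (never-taker) with probabilities $\iota_C>0$, $\iota_A$ and $\iota_N$. The encouraged-minus-control difference in treatment is
\begin{equation}\label{eq:S}
S_i=\ind(K_i=C)+\ind(K_i=A)-\ind(L_i=A).
\end{equation}
The corresponding difference in outcomes is $Y_i=\epsilon_i+\mu_{K_i}-\mu_{L_i}+\beta S_i$. Here $\beta$ is the treatment effect, $\mu_C,\mu_A,\mu_N$ are the class means, and $\epsilon_i$ is independent of $(K_i,L_i)$ with an even density $f$. To test $H_0:\beta=\beta_0$ one uses
\begin{equation}\label{eq:W}
W_i=Y_i-\beta_0S_i=\epsilon_i+\mu_{K_i}-\mu_{L_i}+\theta S_i,\qquad \theta=\beta-\beta_0.
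\end{equation}
This is the mixture model of \citet{heng}, written in terms of random variables; see Supplementary Material~A. An IV is described by $\varrho=(\iota_C,\iota_A,\iota_N,\mu_C,\mu_A,\mu_N)$.

\subsection{The two tests and their null distributions}\label{sec:null}
Throughout, $m=1$ refers to the sign test and $m=2$ to the Wilcoxon signed rank test:
\[
T_1(\mathbf W)=\sum_{i}\ind(W_i>0),\qquad T_2(\mathbf W)=\sum_{i\le j}\ind(W_i+W_j>0).
\]
Since $W_i+W_j$ has the sign of the term that is larger in absolute value, $T_2$ is the usual sum of the ranks of $|W_i|$ over the positive $W_i$.

In an i.i.d.\ sample from \emph{any} continuous distribution symmetric about zero, the signs are fair coin flips independent of the absolute values. For such a sample, $T_m$ is distributed as $T^0=\sum_{r=1}^I r^{m-1}\xi_r$ with independent Bernoulli$(1/2)$ variables $\xi_r$. The variance $\sigma_I^2$ of $T^0$ is $I/4$ for $m=1$, and $I(I+1)(2I+1)/24\sim I^3/12$ for $m=2$.

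The one-sided level-$\alpha$ test rejects when $T_m(\mathbf W)>c_I$, where $c_I$ is the least integer with $P(T^0>c_I)\le\alpha$. Write $z_q=\Phi^{-1}(q)$. By Lyapunov's central limit theorem, $(T^0-\E T^0)/\sigma_I$ is asymptotically standard normal. Hence $(c_I-\E T^0)/\sigma_I\to z_{1-\alpha}$, and
\begin{equation}\label{eq:null}
(T^0-c_I)/\sigma_I\xrightarrow{\ \mathcal L\ }\mathcal N(-z_{1-\alpha},1)\qquad\text{as } I\to\infty.
\end{equation}

\section{Comparing two valid IVs: how many pairs are needed?}
Fix $0<\alpha<\gamma<1$ and alternatives $\beta_n=\beta_0+\theta_n$ with $0<\theta_n\to0$; for instance, $\theta_n=\Delta/\sqrt n+o(1/\sqrt n)$ with $\Delta>0$. Let $I_n$ be the least number of pairs for which the test has power at least $\gamma$ at $\beta_n$, with $I_n=\infty$ if there is no such number. With sums over $\{C,A,N\}$, put
\begin{align}
\psi_1(\varrho)&=\iota_C\sum_{j}\iota_j\,f(\mu_C-\mu_j),\label{eq:psi1}\\
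\psi_2(\varrho)&=2\iota_C\sum_{j,k,l}\iota_j\iota_k\iota_l\,(f*f)(\mu_C-\mu_j+\mu_k-\mu_l).\label{eq:psi2}
\end{align}
These are the functions $\psi_{\rm sign}$ and $\psi_{\rm wilc}$ of \citet{heng}. Supplementary Material~A expands (\ref{eq:psi2}) into their ten-term polynomial.

\begin{Theorem}[Strength versus sample size; \citealp{heng}, Theorems 1 and 5]\label{thm:main}
Assume that $f$ is continuous if $m=1$, and that $f\in L^2$ if $m=2$. Let two IVs with error density $f$ have parameters $\varrho_1,\varrho_2$ and required sample sizes $I_{n,1},I_{n,2}$.

\smallskip\noindent
{\rm(a)} Unless the right-hand side is $0/0$, which cannot happen for $m=2$,
\[
\lim_{n\to\infty}\frac{I_{n,1}}{I_{n,2}}=\frac{\psi_m(\varrho_2)^2}{\psi_m(\varrho_1)^2}\in[0,\infty].
\]
{\rm(b)} If $\mu_C=\mu_A=\mu_N$ for each IV, then
\[
\lim_{n\to\infty}\frac{I_{n,1}}{I_{n,2}}=\frac{\iota_{C,2}^2}{\iota_{C,1}^2}.
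\]
The only exception is the sign test with $f\equiv0$ near the origin, where both sample sizes are eventually infinite and the ratio is undefined.
\end{Theorem}

\begin{Remark}
\citet{heng} assume that $f$ is continuously differentiable, vanishes at infinity and lies in $L^2$. Our assumptions are weaker and include the Laplace errors used in their simulations. The two provisos in Theorem~\ref{thm:main} exclude only cases in which one side of the equation has no meaning. Part (b) covers the sign test even when $f(0)=0$, where the ratio of derivatives is $0/0$.
\end{Remark}

The proof is in Supplementary Material~B.1. It shows that the shift of the compliers changes the sign of a sum of $m$ observations with probability $p_m\approx\psi_m\theta$, and that the number of pairs required is asymptotically $p_m^{-2}$ times a constant that does not depend on the IV.

\section{Can a biased assignment probability ignore the doses?}
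A separate result of \citet[Theorem~2]{heng} concerns a continuous IV $\widetilde Z$, covariates $\mathbf X$ and an unmeasured confounder $U$. Take two independent subjects with the same covariates $\mathbf x$ and confounder values $u_1,u_2$, and let $g_1,g_2$ be their conditional dose densities. Given that the two doses are $z<z'$, the first subject has the lower one with probability
\begin{equation}\label{eq:dose}
\frac{g_1(z)g_2(z')}{g_1(z)g_2(z')+g_1(z')g_2(z)}.
\end{equation}

\begin{Theorem}[Exclusion principle]\label{thm:dose}
If (\ref{eq:dose}) equals a constant $q\in(0,1)$ for all $z<z'$ at which it is defined, then $g_1=g_2$ and $q=1/2$. Consequently, if such a constant exists for every $(\mathbf x,u_1,u_2)$, then $\widetilde Z$ is independent of $U$ given $\mathbf X$.
\end{Theorem}

\begin{Remark}
The original proof assumes that the conditional density factors into three terms, one of them smooth, and solves a partial differential equation. The proof in Supplementary Material~B.2 compares three doses and needs neither assumption. The condition $0<q<1$ is automatic for positive densities, the case treated in the original proof, and holds in the $\Gamma$ sensitivity model at which the result is aimed. It cannot be omitted: uniform densities on $(0,1)$ and $(2,3)$ give $q=1$. See \citet[Theorem~3.1]{hck} for a related result on sensitivity bounds.
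\end{Remark}

\section{Discussion: sample sizes as well as ratios}
When $\psi_m>0$, the proof of Theorem~\ref{thm:main} gives the sample size itself:
\[
I_n\sim\frac{(z_{1-\alpha}+z_\gamma)^2}{\kappa_m^2\,\psi_m^2\,\theta_n^2},\qquad \kappa_1=2,\quad\kappa_2=\sqrt3.
\]
Take the Wilcoxon test with standard normal errors, equal class means, $\iota_C=0.5$, $\theta=0.1$, $\alpha=0.05$ and $\gamma=0.8$. The formula gives $2590$ pairs, and the simulations in Table~2 of \citet{heng} give $2590$ and $2596$.

The proof also explains the square in Theorem~\ref{thm:main}(b). The expected number of sign changes is, to first order, proportional to the fraction of compliers. The null distribution against which this number is measured is the same for every IV.

\begin{thebibliography}{99}

\bibitem[Angrist et~al.(1996)]{air}
Angrist, J.~D., Imbens, G.~W., and Rubin, D.~B. (1996). Identification of causal effects using instrumental variables. \emph{Journal of the American Statistical Association}, 91:444--455.

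\bibitem[Baiocchi et~al.(2010)]{baiocchi}
Baiocchi, M., Small, D.~S., Lorch, S., and Rosenbaum, P.~R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{Journal of the American Statistical Association}, 105:1285--1296.

\bibitem[Ertefaie et~al.(2018)]{ertefaie}
Ertefaie, A., Small, D.~S., and Rosenbaum, P.~R. (2018). Quantitative evaluation of the trade-off of strengthened instruments and sample size in observational studies. \emph{Journal of the American Statistical Association}, 113:1122--1134.

\bibitem[Heng et~al.(2024)]{hck}
Heng, S., Chiu, E.~K., and Kang, H. (2024). Towards robust matched observational studies with general treatment types: consistency, efficiency, and adaptivity. arXiv:2403.14152.

\bibitem[Heng et~al.(2019)]{heng}
Heng, S., Zhang, B., Han, X., Lorch, S.~A., and Small, D.~S. (2019). Re-evaluating strengthened-IV designs: asymptotic efficiency, bias formula, and the validity and power of sensitivity analyses. arXiv:1911.09171.

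\bibitem[Heng et~al.(2023)]{heng23}
Heng, S., Zhang, B., Han, X., Lorch, S.~A., and Small, D.~S. (2023). Instrumental variables: to strengthen or not to strengthen? \emph{Journal of the Royal Statistical Society, Series A}, 186.

\bibitem[Hettmansperger and McKean(2011)]{hm}
Hettmansperger, T.~P. and McKean, J.~W. (2011). \emph{Robust Nonparametric Statistical Methods}, 2nd edition. CRC Press.

\bibitem[Mao(2022)]{mao}
Mao, L. (2022). On the relative efficiency of the intent-to-treat Wilcoxon--Mann--Whitney test in the presence of noncompliance. \emph{Biometrika}, 109:873--880.

\bibitem[Rosenblatt and Benjamini(2013)]{rosenblatt}
Rosenblatt, J.~D. and Benjamini, Y. (2013). Another argument in favour of Wilcoxon's signed rank test. arXiv:1311.5354.

\bibitem[Small and Rosenbaum(2008)]{small}
Small, D.~S. and Rosenbaum, P.~R. (2008). War and wages: the strength of instrumental variables and their sensitivity to unobserved biases. \emph{Journal of the American Statistical Association}, 103:924--933.

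\bibitem[van~der Vaart(1998)]{vdv}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\end{thebibliography}

\section*{Supplementary Material A: Agreement with the original formulas}
This part only translates notation and is not used in the proofs.

\paragraph{The model.}
Let $F$ be the distribution function of $\epsilon_i$, and let $s_{kl}$ be the value of (\ref{eq:S}) at $(K_i,L_i)=(k,l)$. By (\ref{eq:W}),
\[
P(W_i\le x)=\sum_{k,l}\iota_k\iota_l\,F(x-\mu_k+\mu_l-\theta s_{kl}).
\]
The terms $kl=CC,CN,NC,AC,CA$ are $G_1,\dots,G_5$ in Section~B.1 of \citet{heng}. The terms $AA$ and $NN$ add up to $G_6$, and $AN,NA$ are $G_7,G_8$. As in that section, $F$ is the error distribution after the class means are removed. With equal means it is the distribution of $Y_i-\beta S_i$.

\paragraph{The polynomial.}
Put $h=f*f$, $x_k=\mu_k-\mu_C$, $a=x_A$ and $b=x_N$. The argument of the even function $h$ in (\ref{eq:psi2}) is $x_k-x_j-x_l$. Group the triples $(j,k,l)$ that are permutations of one another. A class with offset $u$ taken three times contributes $h(u)$. Taken twice, together with another class of offset $v$, it contributes $2h(v)+h(2u-v)$. Three distinct classes contribute $2h(a+b)+4h(a-b)$. Thus
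\begin{align*}
\frac{\psi_2}{2\iota_C}={}&\iota_C^3h(0)+3\iota_C^2\iota_Ah(a)+\iota_C\iota_A^2\{2h(0)+h(2a)\}+\iota_A^3h(a)\\
&+3\iota_C^2\iota_Nh(b)+\iota_C\iota_N^2\{2h(0)+h(2b)\}+\iota_N^3h(b)\\
&+\iota_C\iota_A\iota_N\{4h(a-b)+2h(a+b)\}\\
&+\iota_A^2\iota_N\{2h(b)+h(2a-b)\}+\iota_A\iota_N^2\{2h(a)+h(a-2b)\}.
\end{align*}
Doubled, these ten coefficients are, in order, $A,B_1,B_2,B_3,C_1,C_2,C_3,D_1,D_2,D_3$ in their Theorem~5.

\section*{Supplementary Material B: Proofs}

\subsection*{B.1: Proof of Theorem~\ref{thm:main}}
Let $\theta>0$, $B_i=\ind(K_i=C)$ and $\nu_k=\mu_k+\theta\,\ind(k=A)$. By (\ref{eq:S}) and (\ref{eq:W}),
\begin{equation}\label{eq:key}
W_i=V_i+\theta B_i,\qquad V_i=\epsilon_i+\nu_{K_i}-\nu_{L_i}.
\end{equation}
Exchanging $K_i$ with $L_i$ and negating $\epsilon_i$ preserves their joint law and negates $V_i$. So for every $\theta$ the $V_i$ are i.i.d., continuous and symmetric about zero, and $T_m(\mathbf V)$ has exactly the distribution of $T^0$. Define the probability of a sign change,
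\[
p_m(\theta)=P\Big(\sum_{i=1}^mV_i\le0<\sum_{i=1}^mW_i\Big).
\]
Given the classes, this event says that $-\sum_{i\le m}\epsilon_i$ lies in the interval
\begin{equation}\label{eq:interval}
\Big[M_\theta,\ M_\theta+\theta\sum_{i\le m}B_i\Big),\qquad M_\theta=\sum_{i\le m}(\nu_{K_i}-\nu_{L_i}).
\end{equation}
The variable $-\sum_{i\le m}\epsilon_i$ has density $f_m$, where $f_1=f$ and $f_2=f*f$. As $\theta\to0$, the interval shrinks to the point $M_0=\sum_{i\le m}(\mu_{K_i}-\mu_{L_i})$. In particular, $p_1(\theta)$ and $p_2(\theta)$ both tend to $0$.

\begin{Lemma}\label{lem:p}
$p_m(\theta)/\theta\to\psi_m$ as $\theta\downarrow0$.
\end{Lemma}

\begin{proof}
The density $f_m$ is continuous. For $m=2$ this holds because $f_2(x)=\int f(y-x)f(y)\,dy$ and translation is continuous in $L^2$. Averaging the probability of (\ref{eq:interval}) over the finitely many values of the classes gives
\[
\frac{p_m(\theta)}{\theta}\longrightarrow\E\Big[f_m(M_0)\sum_{i\le m}B_i\Big]=m\,\E[f_m(M_0)B_1]=\psi_m.\qedhere
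\]
\end{proof}

\begin{Lemma}\label{lem:I}
Let $\lambda=(z_{1-\alpha}+z_\gamma)/\kappa_m>0$, where $\kappa_1=2$ and $\kappa_2=\sqrt3$. If $p_m(\theta_n)>0$ for all large $n$, then $\sqrt{I_n}\,p_m(\theta_n)\to\lambda$.
\end{Lemma}

\begin{proof}
Since $W_i\ge V_i$, the difference $Q=T_m(\mathbf W)-T_m(\mathbf V)$ is a sum of indicators of sign changes, and
\[
\E Q=Ip_1\quad(m=1),\qquad \E Q=\tbinom I2p_2+Ip_1\quad(m=2).
\]
Indicators with no index in common are independent. Each indicator shares an index with at most $(2I)^{m-1}$ of them, itself included, and the covariance of two indicators is at most the mean of the first. Hence $\Var Q\le(2I)^{m-1}\E Q$.

Suppose $I\to\infty$ and $\sqrt I\,p_m(\theta)\to t<\infty$. The values of $\sigma_I$ in Section~\ref{sec:null} give $\E Q/\sigma_I\to\kappa_mt$ and $(2I)^{m-1}/\sigma_I\to0$. By Chebyshev's inequality, $Q/\sigma_I\to\kappa_mt$ in probability. By (\ref{eq:null}) and Slutsky's lemma, the power satisfies
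\begin{equation}\label{eq:power}
P\{T_m(\mathbf V)+Q>c_I\}\longrightarrow\Phi(\kappa_mt-z_{1-\alpha}).
\end{equation}
This limit is strictly increasing in $t$ and equals $\gamma$ at $t=\lambda$.

For $t>\lambda$, (\ref{eq:power}) shows that $\lceil t^2/p_m(\theta_n)^2\rceil$ pairs suffice for large $n$. So $\limsup\sqrt{I_n}\,p_m(\theta_n)\le\lambda$. For each fixed $I$, the power is at most $\alpha+\E Q$, which tends to $\alpha<\gamma$. So $I_n\to\infty$. Applying (\ref{eq:power}) along subsequences with $I=I_n$ now shows that every limit point of $\sqrt{I_n}\,p_m(\theta_n)$ is at least $\lambda$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\psi_m>0$, Lemmas~\ref{lem:p} and~\ref{lem:I} give
\begin{equation}\label{eq:size}
I_n\theta_n^2\longrightarrow\lambda^2/\psi_m^2.
\end{equation}
Since $\lambda$ is the same for both IVs, dividing gives (a). With equal means, $\psi_m=m f_m(0)\,\iota_C$, which gives (b). This settles the Wilcoxon test completely, because $\psi_2\ge2\iota_C^4\int f^2>0$.

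It remains to treat the sign test with $\psi_1=0$. Whenever $p_1(\theta_n)=0$, we have $Q=0$ almost surely for every $I$, so $I_n=\infty$. The lemmas apply along the remaining $n$. Thus (\ref{eq:size}) holds with limit $\infty$, which completes (a). For (b), when $K_1=C$ the interval (\ref{eq:interval}) is $[-\theta,0)$ or $[0,\theta)$, and otherwise it is empty. Since $f$ is even,
\[
p_1(\theta)=\iota_C\int_0^\theta f.
\]
If the integral is positive for every $\theta>0$, Lemma~\ref{lem:I} gives (b) directly. If not, $f$ vanishes near the origin and both sample sizes are eventually infinite.
\end{proof}

\subsection*{B.2: Proof of Theorem~\ref{thm:dose}}
\begin{proof}
With $c=q/(1-q)\in(0,\infty)$, the hypothesis reads
\[
g_1(z)g_2(z')=c\,g_1(z')g_2(z)\qquad\text{for all }z<z',
\]
both sides being zero where (\ref{eq:dose}) is undefined. If one density vanished at a point where the other is positive, this identity would force it to vanish everywhere. So $g_1$ and $g_2$ are positive on the same infinite set. On that set, $r=g_1/g_2$ satisfies $r(z)=c\,r(z')$ whenever $z<z'$. Three points $z<z'<z''$ give $c\,r(z'')=r(z)=c^2r(z'')$, so $c=1$ and $r$ is constant. Both densities integrate to one, so $r=1$.
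\end{proof}

\end{document}
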